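# Wasserstein Training of One-Layer GNNs Is Free of Traps Only for the Discrete Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft semi-supervised learning (SSL) predicts a histogram at every vertex of a hypergraph from the histograms given at a few vertices. One approach trains a graph neural network (GNN) with a softmax output under a Wasserstein loss, so that a ground cost between bins is taken into account. We ask which ground costs make this training problem free of bad local minima in the most favourable case: the network has one layer and generated the labels itself.

We give a complete answer. The cost of a mistake must depend on the true bin alone, so among metrics only multiples of the discrete metric qualify. For these costs, stochastic gradient descent (SGD) converges to zero loss from every start. For every other cost there are arbitrarily many local minima of nearly maximal loss, and there are data on which small-step SGD from zero is trapped forever. The classification follows from a characterisation of all continuous losses, which also shows that total variation is the only safe norm and that no Sinkhorn divergence is safe. With four or more bins on a line, three labelled vertices and one scalar feature already produce a trap.

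## 1 Introduction

GNNs are a standard tool for SSL on graphs and hypergraphs (Kipf & Welling, 2017; Feng et al., 2019). Many vertex labels are histograms, such as the ratings of a product or the topics of an author. Yadati et al. (2021) learn such labels with a softmax GNN and a Wasserstein loss, and attribute the success of this loss to its use of the ground cost.

However, that work uses two different costs. Its theory places the bins on a line, while its experiments charge the same amount for every move between distinct bins. Its stability bound also concerns a modified gradient, and does not address whether training reduces the loss. This raises a question: *does the choice of ground cost decide whether the network can be trained?*

We study noiseless labels generated by the model, where cross-entropy training is convex and fits the labels exactly. We make the following contributions.

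- We characterise the continuous losses for which a one-layer softmax GNN never has a trap, that is, a basin around a bad local minimum. We deduce complete classifications of transport costs and of norms (Theorems 1 and 2, Section 4).
- We prove that the same classification of costs decides whether SGD with true subgradients, started at zero, always succeeds (Theorem 3, Section 4).
- We settle the setting of Yadati et al.'s theory, with scalar features and bins on a line. We also show that clustered bins create up to $(F-1)!-1$ traps on Gaussian features, where $F$ is the number of bins (Theorems 4 and 5, Section 5).

## 2 Related Work

**Transport losses:** Solomon et al. (2014) propagate histograms on graphs by optimal transport. Frogner et al. (2015) train softmax models with a Wasserstein loss. Mensch et al. (2019) point out that this composition is not convex, and restore convexity by changing both the loss and the softmax. Non-convexity does not answer our question, since the trap-free transport losses are also non-convex in the weights.

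**Local minima without hidden layers:** Sontag & Sussmann (1989) found a bad local minimum for one sigmoid neuron, and Auer et al. (1995) found exponentially many. Their labels cannot be fitted exactly. When the labels can be fitted, Auer et al. show that a neuron with monotone transfer and loss has no such minima; see also Yehudai & Shamir (2020). The easy direction of Theorem 1 is their argument.

Bad optima are also known for the expected reward of linear softmax policies (Chen et al., 2019) and, with exactly realisable labels, for networks with a hidden layer (Safran & Shamir, 2018). Our traps need neither misspecification nor a hidden layer. We know of no earlier characterisation of the losses or ground costs that admit them. Traps are a bounded version of the spurious valleys of Venturi et al. (2019).

**Total variation:** Sriperumbudur et al. (2009) single out total variation as the only non-trivial integral probability metric that is an $f$-divergence. We single it out through optimisation.

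**Analysis of SGD:** We use the Moreau envelope argument of Davis & Drusvyatskiy (2019). Lyapunov arguments that exploit the conserved sum of the logits are familiar from softmax policy gradient (see Lattimore, 2026).

## 3 Method

In this section, we describe the model and the losses, and then define traps.

### 3.1 One-layer GNNs on hypergraphs

Fix $F\ge3$ bins. Let $\mathcal P_F$ be the closed probability simplex, with vertices $\delta_1,\dots,\delta_F$. Put
$$V=\Big\{a\in\mathbb R^F:\sum_i a_i=0\Big\},\qquad \bar e_k=e_k-\tfrac1F\mathbf 1 .$$
The softmax $\sigma$ ignores additive constants and maps $V$ diffeomorphically onto the interior of $\mathcal P_F$. We identify logit vectors that differ by a constant.

A one-layer GNN multiplies the feature matrix $X$ by a fixed filter $K$, then applies a linear map and a row-wise softmax. If $x\in\mathbb R^d$ is the row of $KX$ at a vertex, the prediction there is $\sigma(\Theta x)$. The parameter is the linear map $\Theta:\mathbb R^d\to V$.

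An **instance** consists of the filtered features $x_1,\dots,x_m$ of the labelled vertices and a teacher $\Theta^*$. The labels are $y_i=\sigma(\Theta^*x_i)$. Repetitions are allowed, so samples may be given positive rational weights.

Every list $x_1,\dots,x_m$ arises from some $X$ if the labelled rows of $K$ are linearly independent. For the clique expansion $K=II^T$, where $I$ is the incidence matrix, this holds whenever each labelled vertex lies in a hyperedge with no other labelled vertex. Our constructions apply to every such hypergraph with $m$ labelled vertices.

### 3.2 The supervised loss

A **loss** is a continuous function $\ell:\mathcal P_F\times\mathcal P_F\to[0,\infty)$ with $\ell(p,q)=0$ exactly when $p=q$. Write
$$\varphi(a,b)=\ell(\sigma(a),\sigma(b)),\qquad L(\Theta)=\frac1m\sum_{i=1}^m\varphi(\Theta x_i,\Theta^*x_i).$$

A **cost** is an $F\times F$ matrix $C$ with zero diagonal and positive off-diagonal entries. It need not be symmetric. Its transport loss is
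$$W_C(p,q)=\min\Big\{\sum_{i,j}C_{ij}\pi_{ij}:\ \pi\ge0,\ \pi\mathbf 1=p,\ \pi^T\mathbf 1=q\Big\}.$$
We call $C$ **flat** if there are numbers $c_j$ with $C_{ij}=c_j$ for all $i\ne j$. A symmetric cost is flat exactly when it is a multiple of the discrete metric.

**Optimisation:** For $\ell=W_C$, SGD draws $i$ uniformly, independently at each step, and sets
$$\Theta_{t+1}=\Theta_t-\eta_t\,J(p)\,g\,x_i^T,\qquad p=\sigma(\Theta_tx_i),\quad J(p)=\operatorname{diag}(p)-pp^T. \tag{1}$$
Here $g$ is any measurably chosen subgradient of $W_C(\cdot,y_i)$ at $p$. The steps are deterministic and positive, with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$.

### 3.3 Traps

A **trap** is a nonempty bounded open set $U$ of parameters such that
$$0<\min_{\overline U}L<\min_{\partial U}L. \tag{2}$$
A trap contains a non-global local minimum, and every path from that minimum to the teacher must climb. Condition (2) survives uniformly small perturbations of $L$ on $\overline U$.

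A loss is **ray-monotone** if $t\mapsto\varphi(b+tv,b)$ is non-decreasing on $[0,\infty)$ for all $b,v\in V$.

## 4 Theoretical Analysis: Losses Without Traps

In this section, we show that a single violation of ray-monotonicity produces traps. The difficulty is that a violation obstructs only one direction, and the network can go around it. We must block the other directions using only samples that the teacher fits exactly.

The section is organised as follows. We first build wells along a line of parameters, and then confine the network to that line. We finally state the main results.

The construction uses features $(b,v)\in V\times V$, so $d=2F-2$. A parameter is a pair $(P,M)$ of linear maps $V\to V$, and the teacher is $(\mathrm{Id},0)$. The sample $(b,v)$ therefore has loss $\varphi(Pb+Mv,b)$. Let $u_k$ be the uniform distribution on the bins other than $k$.

### 4.1 Wells along a line

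**Lemma 1.** *Suppose that $\ell$ is not ray-monotone, and let $N\ge1$. There are numbers $0<\alpha_1<\gamma_1<\beta_1<\dots<\alpha_N<\gamma_N<\beta_N$ and a finite list of samples, with total loss $H$, such that $h(t)=H(\mathrm{Id},t\,\mathrm{Id})$ satisfies*
$$h(\gamma_n)<\min\{h(\alpha_n),h(\beta_n)\}\qquad(1\le n\le N).$$

*Proof.* Choose $h_0(t)=\varphi(b+tv,b)$ and $0\le\alpha<\gamma$ with $h_0(\alpha)>h_0(\gamma)$. Since $h_0(0)=0$, we have $\alpha>0$. Put $\beta=3\gamma$.

At $(\mathrm{Id},t\,\mathrm{Id})$, the sample $(-2\gamma R\bar e_1,R\bar e_1)$ has loss
$$\varphi\big(R(t-2\gamma)\bar e_1,\,-2\gamma R\bar e_1\big).$$
As $R\to\infty$, this tends to $0$ at $t=\alpha,\gamma$ and to $\ell(\delta_1,u_1)>0$ at $t=\beta$. Add enough copies of this sample to $(b,v)$, and then take $R$ large. The resulting function $h_1$ satisfies $h_1(\gamma)<\min\{h_1(\alpha),h_1(\beta)\}$.

The function $h_1$ tends to $0$ at $0$. It has a limit $h_1(\infty)$ at infinity, because the softmax converges along every ray. Rescaling the second components of the samples shows that
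$$h(t)=\sum_{n=1}^Nh_1(t/\Lambda^n)$$
also comes from a list of samples. For fixed $t>0$,
$$h(\Lambda^nt)\longrightarrow h_1(t)+(n-1)h_1(\infty)\qquad(\Lambda\to\infty).$$
Take $(\alpha_n,\gamma_n,\beta_n)=\Lambda^n(\alpha,\gamma,\beta)$ with $\Lambda$ large. ∎

### 4.2 Confining the network to the line

Let $\tau(M)=\operatorname{tr}(M)/(F-1)$. Using operator norms, define the disjoint bounded open sets
$$U_n=\big\{(P,M):\ \|P-\mathrm{Id}\|<1,\ \ \|M-\tau(M)\mathrm{Id}\|<\alpha_1/4,\ \ \alpha_n<\tau(M)<\beta_n\big\}.$$
Put $\Theta_n=(\mathrm{Id},\gamma_n\mathrm{Id})\in U_n$.

**Lemma 2.** *The list in Lemma 1 can be extended so that its total loss $H_2$ satisfies $H_2(\Theta_n)<\min_{\partial U_n}H_2$ for every $n$.*

*Proof.* We use the following penalty principle twice. Let $f$ and $G\ge0$ be continuous on a compact set, with $f>c$ wherever $G=0$. Then $f+AG>c$ everywhere for all large $A$. Indeed, $G$ is bounded away from zero on $\{f\le c\}$.

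*Confining $M$.* Let $\sigma^{(k)}(a)$ be the softmax of $a$ over the bins other than $k$, with zero mass on $k$. Define
$$G(M)=\sum_{k=1}^F\ell\big(\sigma^{(k)}(M\bar e_k),u_k\big).$$
The $k$th term vanishes exactly when $M\bar e_k$ is constant outside coordinate $k$, that is, when $M\bar e_k=t_k\bar e_k$ for some $t_k$. Up to scaling, the only linear relation among the $\bar e_k$ is $\sum_k\bar e_k=0$. If all terms vanish, the $t_k$ must therefore be equal. Thus
$$G(M)=0\iff M\in\mathbb R\,\mathrm{Id}. \tag{3}$$

On the compact set $B_n=\partial U_n\cap\{P=\mathrm{Id}\}$, the zeros of $G$ are $M=\alpha_n\mathrm{Id}$ and $M=\beta_n\mathrm{Id}$. Lemma 1 and the penalty principle give an integer $A$ such that, for every $n$,
$$\min_{B_n}(H+AG)>h(\gamma_n)=(H+AG)(\Theta_n).$$

At $P=\mathrm{Id}$, the sample $(-R\bar e_k,\bar e_k)$ has loss $\varphi(-R\bar e_k+M\bar e_k,-R\bar e_k)$. As $R\to\infty$, this converges to the $k$th term of $G$, uniformly for bounded $M$. Add $A$ copies of each of these $F$ samples, with $R$ large and now fixed. The new total loss $H_1$ satisfies $\min_{B_n}H_1>H_1(\Theta_n)$.

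*Confining $P$.* The samples $(\bar e_k,0)$ have total loss $\sum_k\varphi(P\bar e_k,\bar e_k)$, which vanishes exactly when $P=\mathrm{Id}$. Apply the penalty principle on each $\partial U_n$ and add enough copies of these samples. ∎

### 4.3 Putting everything together

**Theorem 1.** *For a loss $\ell$, the following are equivalent.*

1. *$\ell$ is ray-monotone.*
2. *In every instance, every nonempty sublevel set of $L$ is star-shaped about the teacher.*
3. *No instance has a trap.*

*If they fail, put $D=\max_{j,l}\ell(\delta_j,\delta_l)$. For every $N\ge1$ and $\varepsilon>0$, some instance with $d=2F-2$ has $N$ disjoint traps on which $L>D-\varepsilon$.*

*Proof.* Under statement 1, every summand of $L(\Theta^*+t(\Theta-\Theta^*))$ is non-decreasing in $t\ge0$. This gives statement 2.

If $U$ is a trap, then $\Theta^*\notin\overline U$. The segment from a minimiser in $U$ to $\Theta^*$ meets $\partial U$, where the loss is larger. Hence statement 2 implies statement 3.

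Now suppose that statement 1 fails. Take the list from Lemma 2, of length $m_2$, and choose $j,l$ with $\ell(\delta_j,\delta_l)=D$. On every $\overline U_n$, coordinate $j$ of $M\bar e_j$ exceeds all other coordinates by at least $\alpha_1/2$. Hence the loss of the sample $(R\bar e_l,R^2\bar e_j)$ tends to $D$ uniformly on these sets as $R\to\infty$.

Give this sample weight $1-\omega$ and the old list total weight $\omega$, where $\omega\in(0,1)$ is rational and $\omega D<\varepsilon$. Then
$$L\longrightarrow(1-\omega)D+\frac{\omega}{m_2}H_2$$
uniformly on each $\overline U_n$. By Lemma 2, for large $R$ every $U_n$ is a trap on which $L>D-\varepsilon$. ∎

We call such a loss **trap-free** when the three statements hold. For $W_C$, the number $D=\max C_{ij}$ is the largest possible loss, so the traps are nearly as bad as any parameter can be.

The next lemma says that a trap-free loss cannot prefer one completely wrong prediction to another.

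**Lemma 3.** *If $\ell$ is ray-monotone, and the supports of $p$ and $p'$ are both disjoint from that of $q$, then $\ell(p,q)=\ell(p',q)$.*

*Proof.* Let $Q$ be the support of $q$. By continuity, we may assume that $p$ and $p'$ are positive outside $Q$. On $Q$, set $b_i=\log q_i$ and $v_i=0$. Outside $Q$, set
$$b_i=-R+2\log p_i-\log p_i',\qquad v_i=2R+\log p_i'-\log p_i.$$
As $R\to\infty$, the distributions $\sigma(b)$, $\sigma(b+v)$ and $\sigma(b+2v)$ converge to $q$, $p$ and $p'$. Thus $\ell(p,q)\le\ell(p',q)$. Exchanging $p$ and $p'$ gives equality. ∎

For $\lambda>0$, let $\mathrm{OT}_\lambda(p,q)$ be the minimum of $\langle C,\pi\rangle+\lambda\,\mathrm{KL}(\pi\|p\otimes q)$ over couplings $\pi$ of $p$ and $q$. The Sinkhorn divergence is
$$S_\lambda(p,q)=\mathrm{OT}_\lambda(p,q)-\tfrac12\mathrm{OT}_\lambda(p,p)-\tfrac12\mathrm{OT}_\lambda(q,q).$$
It is a loss in our sense if $C$ is symmetric and the matrix $(e^{-C_{ij}/\lambda})$ is positive definite (Feydy et al., 2019, Theorem 1 and Proposition 2).

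**Theorem 2.**

1. *$W_C$ is trap-free if and only if $C$ is flat. In particular, a Wasserstein distance of any order $1\le r<\infty$ is trap-free if and only if its ground metric is a multiple of the discrete metric.*
2. *For a norm on $V$, the loss $\|p-q\|$, or any positive power of it, is trap-free if and only if the norm is a multiple of total variation.*
3. *Whenever $S_\lambda$ is a loss, it has traps. This includes the discrete metric.*

*Proof.* Taking a positive power of a loss does not affect ray-monotonicity.

(1) Since $W_C(\delta_i,\delta_j)=C_{ij}$, Lemma 3 shows that flatness is necessary. If $C$ is flat, a coupling costs $\sum_jc_j(q_j-\pi_{jj})$. One coupling attains $\pi_{jj}=\min(p_j,q_j)$ for all $j$, so
$$W_C(p,q)=\sum_jc_j(q_j-p_j)_+. \tag{4}$$
For $q=\sigma(b)$ and $p(t)=\sigma(b+tv)$, the function
$$\log\frac{p_j(t)}{q_j}=tv_j-\log\sum_iq_ie^{tv_i}$$
is concave and vanishes at $0$. Its minimum with $0$ is therefore non-increasing for $t\ge0$. Every term of (4) is consequently non-decreasing. For order $r$, apply this result to the cost $(C_{ij}^r)$.

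(2) Total variation is a case of (4). Conversely, suppose that the norm is trap-free. Let $p,q$ have disjoint supports, containing $j$ and $l$ respectively. Lemma 3 and symmetry give
$$\|p-q\|=\|\delta_j-q\|=\|\delta_j-\delta_l\|.$$
They also show that this value is one constant for all $j\ne l$. Every nonzero $a\in V$ equals $\frac12\|a\|_1(p-q)$ for such a pair, which proves the claim.

(3) We have $S_\lambda(p,\delta_3)=\sum_ip_iC_{i3}-\frac12\mathrm{OT}_\lambda(p,p)$. The self-transport term vanishes at $\delta_1$ and $\delta_2$. It is positive at their midpoint, because the only coupling of zero cost is not the product coupling. The three values of $S_\lambda(\cdot,\delta_3)$ cannot all be equal, and Lemma 3 applies. ∎

### 4.4 SGD

A bad basin need not be reached from the usual initialisation. The next result shows that, for transport losses, this does not rescue any further cost. Its proof is in the Appendix.

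**Theorem 3.** *Consider SGD (1) with loss $W_C$.*

1. *If $C$ is flat, then $L(\Theta_t)\to0$ almost surely, for every instance and every start. Moreover, $\Theta_tx\to\Theta^*x$ for all $x$ in the span of the labelled features.*
2. *If $C$ is not flat, there are an instance with $d=4F-4$ and a constant $c>0$ with the following property. For every $\delta>0$ there is $\nu_0>0$ such that $\|\Theta_0\|^2+\sum_t\eta_t^2\le\nu_0$ implies*
$$\Pr\Big[\liminf_{t\to\infty}L(\Theta_t)\ge c\Big]\ge1-\delta.$$

## 5 Small and Random Instances

The construction above uses large multiplicities. We now show that traps also occur in very small instances and in random ones.

### 5.1 Scalar features and bins on a line

**Theorem 4.** *Let $d=1$ and $C_{ij}=|s_i-s_j|$, where $s_1<\dots<s_F$.*

1. *For three equally spaced bins, every local minimum is global.*
2. *For three unequally spaced bins, some instance with two labelled vertices has a trap.*
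3. *For $F\ge4$, some instance with three labelled vertices has a trap.*

*Proof.* Parameters are now vectors in $V$. For $F=3$, reflecting and rescaling the line gives
$$W_C(p,q)=|p_1-q_1|+h|p_3-q_3|,\qquad h\ge1.$$

(1) Let $h=1$ and $L(\Theta)>0$. The vector $v=\Theta-\Theta^*$ is non-constant, so its maximum or its minimum is attained at an end bin. By reflecting the bins, and negating all parameters and features if necessary, we may assume that $v_1$ is maximal.

For every feature $x\ne0$, the difference $p_1-q_1$ then has the sign of $x$. Decrease the first coordinate of $\Theta$. The loss of this sample has one-sided derivative at most
$$-|x|p_1(1-p_1)+|x|p_1p_3=-|x|p_1p_2<0.$$
Hence $\Theta$ is not a local minimum.

(2) Let $h>1$. Take $\Theta^*=-\bar e_1$, $\Theta^\circ=-\bar e_2$ and features $0<x_1<x_2$. Put
$$a_k=\frac1{2+e^{-x_k}},\qquad r_k=e^{-x_k}a_k,\qquad w_k=x_ka_k.$$
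At vertex $k$, the label is $(r_k,a_k,a_k)$ and the prediction of $\Theta^\circ$ is $(a_k,r_k,a_k)$. Thus $p_1>q_1$ and $p_3=q_3$.

Modulo constants, every perturbation has the form $u=(A,-B,-A)$. At vertex $k$, the first-order changes of $p_3$ and $p_1$ are, respectively,
$$z_k=w_k(r_kB-A)\qquad\text{and}\qquad 2w_kr_kB-z_k.$$
The map $(A,B)\mapsto(z_1,z_2)$ is invertible, with $B=(z_1/w_1-z_2/w_2)/(r_1-r_2)$. Set $\kappa=2(w_1r_1+w_2r_2)/(r_1-r_2)$. Then
$$2\big[L(\Theta^\circ+u)-L(\Theta^\circ)\big]
=\Big(\frac\kappa{w_1}-1\Big)z_1-\Big(\frac\kappa{w_2}+1\Big)z_2+h\big(|z_1|+|z_2|\big)+O(\|u\|^2). \tag{5}$$
As $x_2\to\infty$, we have $\kappa\to2w_1$ and $w_2\to\infty$. Both coefficients in large parentheses tend to $1<h$. For large $x_2$, the point $\Theta^\circ$ is therefore a strict local minimum with positive loss. A small ball $U$ around it is a trap.

(3) At least one of the triples $\{1,2,3\}$ and $\{1,2,4\}$ is unequally spaced. Call it $Q$, and take the instance of part (2) on $Q$. Normalise logits to sum to zero on $Q$.

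Give the teacher weight $-R$ on every other bin, and add a vertex with feature $1/R$. Consider parameters whose restriction $\Theta_Q$ lies in $U$ and whose other weights are $R(\zeta_j-1)$, with $|\zeta_j|<1/2$. As $R\to\infty$, uniformly on the closure of this domain in the coordinates $(\Theta_Q,\zeta)$,
$$3L\longrightarrow2L_Q(\Theta_Q)+W_C\big(\sigma(0_Q,\zeta-\mathbf 1),\,\sigma(0_Q,-\mathbf 1)\big).$$
Here $L_Q$ is the loss from part (2). The last term vanishes only at $\zeta=0$. The limit thus satisfies (2) on the product domain, and so does $L$ for large $R$. ∎

**Example:** Place the bins at $0,1,3$, so that $h=2$, and take the features in Table 1. The two coefficients in (5) are $1.652\ldots$ and $1.792\ldots$. Both are below $2$, so the predictions shown form a strict local minimum, with loss $53/129$.

*Table 1: A trap with two labelled vertices.*

| Feature | Label | Prediction at the local minimum |
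|---|---|---|
| $\log4$ | $(1,4,4)/9$ | $(4,1,4)/9$ |
| $3\log4$ | $(1,64,64)/129$ | $(64,1,64)/129$ |

### 5.2 Random features

The example exchanges two nearby bins. This resembles label switching in mixture models, and it needs no special features.

**Theorem 5.** *Partition the bins into groups of sizes $n_1,\dots,n_k$, with bin $F$ in a group of its own. Fix a teacher with distinct rows, and a feature distribution on $\mathbb R^d$ whose support has nonempty interior. There is $\varepsilon_0>0$ with the following property. If $C_{ij}<\varepsilon_0$ within groups and $C_{ij}\ge1$ between groups, the population loss has at least $n_1!\cdots n_k!-1$ disjoint traps. Almost surely, so does the loss on $m$ independent samples for all large $m$.*

*Proof.* Sum the prediction and the label over each group, and let $L_0(\Theta)$ be the expected total variation distance between the results. Moving mass between groups costs at least $1$, so the population loss satisfies $L\ge L_0$.

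Write $\theta_i$ for row $i$ of $\Theta$. If $L_0(\Theta)=0$, then for every group $Q$ and all $x$ in an open set,
$$\sum_{i\in Q}e^{\langle\theta_i-\theta_F,x\rangle}=\sum_{i\in Q}e^{\langle\theta_i^*-\theta_F^*,x\rangle}.$$
Exponentials with distinct exponents are linearly independent on an open set, and the rows of a parameter sum to zero. The zeros of $L_0$ are therefore exactly the $n_1!\cdots n_k!$ permutations of the teacher's rows within groups.

Surround these points by disjoint closed balls, and let $\varepsilon_0>0$ be the minimum of $L_0$ on their boundaries. At each centre $L<\varepsilon_0$, since mass need only move within groups. As $L$ vanishes only at the teacher, the interior of every other ball is a trap. The last assertion follows from the uniform law of large numbers on a compact parameter set. ∎

### 5.3 Discussion

*Table 2: Losses for a one-layer softmax GNN with $F\ge3$ bins.*

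| Loss | Trap-free? |
|---|---|
| Wasserstein, multiple of the discrete metric | Yes |
| Wasserstein, any other metric | No |
| Squared error, maximum mean discrepancy | No |
| Sinkhorn divergence | No |
| Squared Hellinger, Jensen–Shannon | Yes |

The third row follows from Theorem 2, because these losses come from Euclidean norms. The last row consists of $f$-divergences with $f$ convex and differentiable. Along a ray, such a divergence has derivative $\operatorname{Cov}_p(f'(p/q),v)$. This is non-negative, because both arguments are non-decreasing functions of $v_i$.

The experimental cost matrix of Yadati et al. has $1$ on the diagonal and a tuned value $\eta>1$ elsewhere. Its unregularised transport value is $1+(\eta-1)\mathrm{TV}(p,q)$, so it is trap-free after subtracting the constant. The line metric of their theory is not. Theorems 2 and 4 also show that the feature dimension matters: three equally spaced bins have traps in general, but none with scalar features.

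Their implementation uses the entropic transport value without debiasing. This is not minimised at $p=q$, so Theorem 1 does not apply. It has bad local minima for every cost, for a simpler reason. At the label $\delta_1$ it equals $\lambda\,\mathrm{KL}(p\|r)$ plus a constant, where $r=\sigma(a)$ and $a_i=-C_{i1}/\lambda$. Take the teacher $R\bar e_1$, with $n$ vertices of feature $1$ and one of feature $T$. As $R,T\to\infty$, the total loss converges uniformly, up to an increasing affine change, to
$$n\,\mathrm{KL}(\sigma(\Theta)\|r)+\mathrm{KL}(\delta_1\|r)\quad\text{for }\Theta\text{ near }a,$$
$$n\,\mathrm{KL}(\sigma(0)\|r)+\mathrm{KL}(\sigma(T\Theta)\|r)\quad\text{for }T\Theta\text{ near }a.$$
Both are wells, and for large $n$ the second lies higher than the first.

## 6 Conclusion

We have characterised the continuous losses under which a one-layer softmax GNN has no traps on labels that it generated. A ground metric is used to make some wrong bins cheaper than others, and exactly this property permits traps and the failure of SGD. Theorems 1–3 are worst-case statements and give no bound on the number of labelled vertices needed. How often training meets such traps on real hypergraphs remains open.

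## A Appendix

The appendix proves Theorem 3 and is organised as follows:

1. Standard facts
2. Flat costs
3. Steering the gradient flow into a trap
4. From the flow to SGD

Norms here are Euclidean or Frobenius.

### A.1 Standard facts

By linear programming duality, $W_C(\cdot,y)$ is a maximum of finitely many affine functions. Each sample loss is therefore a finite maximum of smooth functions of $\Theta$ with bounded first and second derivatives.

It follows that $L$ is Lipschitz and **weakly convex**: $L+\frac\rho2\|\cdot\|^2$ is convex for some $\rho>0$. Subdifferentials of these functions obey the sum and chain rules. The directions in (1) are bounded, and their conditional mean lies in $\partial L(\Theta_t)$.

We use two published results.

- For a Lipschitz, weakly convex function $E$, the flow $\dot\xi\in-\partial E(\xi)$ has a unique absolutely continuous solution on $[0,\infty)$ from every start (Brézis, 1973, Chapter III).
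- Let $X_t,Y_t\ge0$ be adapted, with $\mathbb E[X_{t+1}\mid\mathcal F_t]\le X_t-Y_t+\epsilon_t$, where $\epsilon_t\ge0$ and $\sum\epsilon_t<\infty$. Then, almost surely, $X_t$ converges to a finite limit and $\sum Y_t<\infty$ (Robbins & Siegmund, 1971).

### A.2 Flat costs

Let $p=\sigma(a)$ and $q=\sigma(b)$. By (4), every subgradient has, up to an additive constant, the form $g_j=-c_j\chi_j$. Here $\chi_j\in[0,1]$ equals $1$ if $p_j<q_j$ and $0$ if $p_j>q_j$. Since $a-b$ and $\log(p/q)$ differ by a constant,
$$\begin{aligned}
\langle J(p)g,a-b\rangle&=\sum_jc_j\chi_jp_j\Big(\mathrm{KL}(p\|q)+\log\frac{q_j}{p_j}\Big)\\
&\ge\sum_{j:\,p_j<q_j}c_j\frac{p_j}{q_j}(q_j-p_j)\ \ge\ e^{-2\|a-b\|}\,W_C(p,q).
\end{aligned}\tag{6}$$
The first inequality uses $\log z\ge1-1/z$.

Change $\Theta^*$ so that it agrees with $\Theta_0$ on the orthogonal complement of the labelled features. This changes no label. The difference $\Delta_t=\Theta_t-\Theta^*$ now vanishes on that complement for all $t$.

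Let $B=\max_i\|x_i\|$, and let $G$ bound the update directions. By (6),
$$\mathbb E\big[\|\Delta_{t+1}\|^2\mid\mathcal F_t\big]\le\|\Delta_t\|^2-2\eta_te^{-2B\|\Delta_t\|}L(\Theta_t)+G^2\eta_t^2.$$
Almost surely, $\|\Delta_t\|$ therefore converges and $\sum\eta_tL(\Theta_t)<\infty$. Since $\sum\eta_t=\infty$, a subsequence of $\Theta_t$ converges to a point of zero loss. This point agrees with $\Theta^*$ on the labelled features and on their orthogonal complement, so it equals $\Theta^*$. Hence $\|\Delta_t\|\to0$, which proves part 1.

### A.3 Steering the gradient flow into a trap

Suppose that $C$ is not flat. Theorems 1 and 2 give an instance of dimension $d=2F-2$ with loss $L$, teacher $\Theta^*$ and trap $U$. Let $\Theta^\circ\in U$ minimise $L$ on $\overline U$, and put
$$\mu_0=L(\Theta^\circ)>0,\qquad\mu_1=\min_{\partial U}L>\mu_0.$$

Double the dimension, and write parameters as $\xi=(\Theta,\Psi)$. Replace each old feature $x$ by $(x,0)$, add the features $(e_j,e_j)$ for $1\le j\le d$, and use the teacher $(\Theta^*,2\Theta^\circ-\Theta^*)$. For any rational $\omega>0$, suitable multiplicities make the new loss a positive multiple of
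$$E(\xi)=S(\Theta+\Psi)+\omega L(\Theta),\qquad S(Z)=\sum_{j=1}^d\varphi(Ze_j,2\Theta^\circ e_j).$$
The positive factor only rescales the step sizes, so we work with $E$.

Run the flow of $E$ from $0$, and put $Z=\Theta+\Psi$. At almost every time there are $\Gamma_S\in\partial S(Z)$ and $\Gamma_L\in\partial L(\Theta)$ with
$$\dot Z=-2\Gamma_S-\omega\Gamma_L,\qquad\dot\Theta-\dot\Psi=-\omega\Gamma_L. \tag{7}$$
Here $\|\Gamma_L\|\le G_L$, the Lipschitz constant of $L$.

**Lemma 4.** *There is a time $\tau_*$, independent of $\omega$, such that $Z(\tau_*)=2\Theta^\circ$ for all sufficiently small $\omega$.*

*Proof.* Fix $j$, and put $z=Ze_j$, $b=2\Theta^\circ e_j$, $p=\sigma(z)$ and $y=\sigma(b)$. Define
$$\Phi(z)=\sum_i\big(e^{b_i-z_i}-1-(b_i-z_i)\big).$$
The set $\Omega=\{z\in V:\Phi(z)\le\Phi(0)+1\}$ is compact.

Let $g$ be a subgradient of $W_C(\cdot,y)$ at $p$. The coordinates of $J(p)g$ sum to zero, so
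$$\langle\nabla\Phi(z),J(p)g\rangle=\frac{\sum_ie^{b_i}}{\sum_ie^{z_i}}\,\langle g,p-y\rangle\ \ge\ \frac{\sum_ie^{b_i}}{\sum_ie^{z_i}}\,W_C(p,y).$$
The inequality uses convexity and $W_C(y,y)=0$.

Now $W_C$ is at least a positive multiple of total variation, and $\sigma^{-1}$ is Lipschitz on $\sigma(\Omega)$. On $\Omega$, the last expression is therefore at least $k_1\|z-b\|$. On the same set,
$$\|\nabla\Phi(z)\|\le k_2\|z-b\|,\qquad\sqrt{\Phi(z)}\le k_3\|z-b\|.$$
The positive constants $k_1,k_2,k_3$ do not depend on $\omega$.

If $\omega G_Lk_2\le k_1$, then (7) gives
$$\frac{d}{d\tau}\Phi\le-k_1\|z-b\|\le-\frac{k_1}{k_3}\sqrt\Phi$$
while $z\in\Omega$. Hence $z$ never leaves $\Omega$, and $\Phi=0$ from time $2k_3\sqrt{\Phi(0)}/k_1$ onwards. Take the largest of these times over $j$. ∎

The second equation of (7) now gives $\|\Theta(\tau_*)-\Theta^\circ\|\le\omega G_L\tau_*/2$. Fix $\omega$ so small that $\Theta(\tau_*)\in U$ and $L(\Theta(\tau_*))<\mu_1$.

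Let $\widetilde U=\{(\Theta,\Psi):\Theta\in U\}$ and $\xi^\circ=\xi(\tau_*)\in\widetilde U$. Since $S\ge0$ and $S(Z(\tau_*))=0$,
$$E(\xi^\circ)<\omega\mu_1\le\inf_{\partial\widetilde U}E,\qquad\inf_{\widetilde U}E\ge\omega\mu_0>0. \tag{8}$$

### A.4 From the flow to SGD

Write SGD as $\xi_{t+1}=\xi_t-\eta_t\hat g_t$, where $g_t=\mathbb E[\hat g_t\mid\mathcal F_t]\in\partial E(\xi_t)$. Let $G$ bound both $\|\hat g_t\|$ and the Lipschitz constant of $E$, and let $\rho$ be a weak convexity constant of $E$. Put $\nu=\|\xi_0\|^2+\sum\eta_t^2$, and assume $\nu\le1$. All estimates below are uniform over starts and schedules as $\nu\to0$.

**SGD enters the trap.** Put $\tau_t=\sum_{r<t}\eta_r$ and $\Delta_t=\xi_t-\xi(\tau_t)$. For almost every $\tau\in[\tau_t,\tau_{t+1}]$, weak convexity gives
$$\langle g_t+\dot\xi(\tau),\,\xi_t-\xi(\tau)\rangle\ge-\rho\|\xi_t-\xi(\tau)\|^2.$$
Also $\|\xi(\tau)-\xi(\tau_t)\|\le G\eta_t$. Expanding the square yields
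$$\mathbb E\big[\|\Delta_{t+1}\|^2\mid\mathcal F_t\big]\le(1+4\rho\eta_t)\|\Delta_t\|^2+(8+4\rho)G^2\eta_t^2.$$
Let $T$ be the first index with $\tau_T\ge\tau_*$. Since $\tau_T\le\tau_*+\sqrt\nu$, iterating gives $\mathbb E\|\xi_T-\xi^\circ\|^2=O(\nu)$.

**SGD stays in the trap.** Fix $0<\lambda<1/\rho$ with $E(\xi^\circ)+\lambda G^2/2<\omega\mu_1$. The Moreau envelope
$$E_\lambda(\xi)=\min_\zeta\Big\{E(\zeta)+\frac{\|\xi-\zeta\|^2}{2\lambda}\Big\}$$
satisfies $E-\lambda G^2/2\le E_\lambda\le E$.

Let $\zeta_t$ be the minimiser for $\xi_t$. Comparison with $\zeta=\xi_t$ gives $E(\xi_t)-E(\zeta_t)\ge\|\xi_t-\zeta_t\|^2/(2\lambda)$. Hence $\|\xi_t-\zeta_t\|\le2\lambda G$, and
$$\langle g_t,\xi_t-\zeta_t\rangle\ge E(\xi_t)-E(\zeta_t)-\frac\rho2\|\xi_t-\zeta_t\|^2\ge0.$$
Using $\zeta_t$ as a candidate at the next step, we obtain
$$E_\lambda(\xi_{t+1})\le E_\lambda(\xi_t)+m_t+\frac{G^2\eta_t^2}{2\lambda},\qquad m_t=-\frac{\eta_t}\lambda\langle\hat g_t-g_t,\xi_t-\zeta_t\rangle.$$
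The $m_t$ are martingale differences with $|m_t|\le4G^2\eta_t$. By Doob's inequality, the supremum of their partial sums from time $T$ has second moment $O(\nu)$. Therefore
$$\sup_{t\ge T}E(\xi_t)\le E(\xi^\circ)+\frac{\lambda G^2}2+o(1)$$
in probability. Along the segment between consecutive iterates, $E$ changes by at most $G^2\sqrt\nu$.

By (8), with probability tending to one, the polygonal path from $\xi_T$ starts in $\widetilde U$ and never meets its boundary. On this event, $E(\xi_t)\ge\omega\mu_0$ for all $t\ge T$. This proves part 2 of Theorem 3. ∎
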